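\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{probstat}{Problem}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cobar}{\overline{co}}
\newcommand{\R}{\mathbb{R}}

\title{Exact Settling Times of First-Order Optimization Flows\\
via Cantor Families of Sliding Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton-like flows of Romero and Benosman reach the minimizer of a strongly convex cost at a time that can be computed exactly from the initial gradient. They use the Hessian to cancel the curvature of the cost, and this appears to be the price of exactness. We show that the Hessian is not needed. In every dimension $n\geq 2$ we construct an autonomous, memoryless flow $\dot x=F(x,\nabla f(x))$ and a function $\Theta$ such that every Filippov solution settles at exactly the time $\Theta(x_0,\nabla f(x_0))$, for every cost with given curvature bounds. Near a minimizer, no curvature bounds have to be known. We also determine when global exactness is possible: for $0\leq\mu<L\leq\infty$, an exact first-order flow for the $\mu$-convex, $L$-smooth costs exists if and only if $n\geq2$ and $L<\infty$. Our flows switch between two speeds along a Cantor family of surfaces, and we prove that no piecewise smooth flow, and no regular Lyapunov function, can replace them. The construction rests on a general theorem that turns Lyapunov inequalities for uncertain systems into equalities. It also gives exact settling times for constrained problems and for time-varying costs with unknown drift.
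\end{abstract}

\section{Introduction}
A discontinuous or non-Lipschitz flow can reach the minimizer $x^\star$ of a cost $f$ in finite time. One may then ask for an upper bound on the settling time, or for its exact value. The second request is much stronger. The cost is unknown away from the initial point $x_0$, so all costs that look alike at $x_0$ must be minimized at the same instant, however far apart their minimizers are.

Upper bounds are well understood. \citet{Cortes2006} obtained them for the normalized and signed gradient flows, and \citet{RB2020} for rescaled versions of these flows. \citet{Garg2021} gave bounds that do not depend on $x_0$, and \citet{Wu2025} used bounds of this kind to certify the execution time of analog solvers. Sliding motions of sign-based flows were studied by \citet{Leplat2025}, and limits on continuous-time rates by \citet{MJ2020}.

Exact values were obtained by \citet{RB2019}. For $c>0$, $p\in[1,2)$ and $r\in\R$, their flow
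\begin{equation}
\dot x=-c\,\|\nabla f(x)\|^p\,\frac{[\nabla^2f(x)]^r\nabla f(x)}{\nabla f(x)^\top[\nabla^2f(x)]^{r+1}\nabla f(x)}
\label{eq:RB}
\end{equation}
minimizes a strongly convex $C^2$ cost at the time $\Theta_0(\nabla f(x_0))$, where
\begin{equation}
\Theta_0(g)\triangleq\frac{\|g\|^{2-p}}{c(2-p)}.
\label{eq:Theta0}
\end{equation}
They present the use of second-order information as the trade-off for this property. The other routes to exactness that we know of also use something beyond first-order data. If the optimal value is known, one can make $f(x)-f(x^\star)$ decay at a chosen rate. If the time or an initialized auxiliary state is available, one can use time-varying gains \citep{Song2017} or track a nominal trajectory with an integral sliding mode \citep{Utkin1996}. To our knowledge, it was not known whether an autonomous, memoryless, first-order flow can have a predictable settling time when the optimal value is unknown.

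There is a good reason to expect that it cannot. If the remaining time is a smooth function $\Theta(x,\nabla f(x))$, then its derivative along the flow contains the term $\nabla_g\Theta^\top\nabla^2f\,\dot x$. If $\dot x\neq0$ does not depend on the Hessian, this derivative can equal $-1$ for all costs only if $\nabla_g\Theta=0$. But $\Theta$ must vanish precisely where the gradient does.

\subsection*{Statement of Contribution}
We show that this obstruction disappears for differential inclusions. Theorem~\ref{thm:main} constructs first-order flows with exact settling times, arbitrarily close to \eqref{eq:Theta0}, and characterizes the dimensions and curvature bounds for which exact first-order flows exist. Theorem~\ref{thm:tv} treats constrained and time-varying problems, two of the directions proposed by \citet{RB2019}. Theorem~\ref{thm:rigid} shows that the obstruction above does hold for all piecewise smooth flows and all regular Lyapunov functions. The constructions follow from Theorem~\ref{thm:tool}, which applies to general uncertain control-affine systems.

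We borrow three ideas: enforcing a nominal time law by sliding \citep{Utkin1996}, opening a dense family of orbits into gaps \citep{Denjoy1932}, and assembling a feedback from ordered patches with transversal boundaries \citep{Ancona1999}.

\section{Exact Settling Times in Optimization via Lyapunov Equalities}
\label{sec:problem}
For $0\leq\mu<L\leq\infty$, let $\mathcal F_{\mu,L}$ be the set of convex functions $f:\R^n\to\R$ that have a unique minimizer $x^\star$ and a locally Lipschitz gradient with
\begin{equation}
(\nabla f(x)-\nabla f(y))^\top(x-y)\geq\mu\|x-y\|^2,\qquad
\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|
\label{eq:class}
\end{equation}
for all $x\neq y$. The first-order data at $x$ are $jf(x)\triangleq(x,f(x),\nabla f(x))$. We write $z=(x,u,g)$ for a point of the data space $\R^{2n+1}$, and set $\Omega\triangleq\{z:g\neq0\}$.

A \emph{first-order rule} is a Borel, locally bounded map $F:\Omega\to\R^n$. It defines the flow
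\begin{equation}
\dot x=F(x,f(x),\nabla f(x)),
\label{eq:flow}
\end{equation}
which we regularize by means of
\begin{equation}
K_F(z)\triangleq\bigcap_{\delta>0}\cobar F(B_\delta(z)\cap\Omega).
\label{eq:K}
\end{equation}
A \emph{solution} of \eqref{eq:flow} is a continuous curve that, on the set of times where $\nabla f(x(t))\neq0$, is locally absolutely continuous and satisfies $\dot x\in K_F(jf(x))$ a.e. Every Filippov solution and every Carath\'eodory solution is a solution in this sense, however $F$ is defined at $g=0$. The regularization \eqref{eq:K} is that of Krasovskii, applied to the measured data. It is the usual way to account for arbitrarily small measurement errors \citep{Hajek1979}.

\begin{definition}
\label{def:exact}
A \emph{timer} is a continuous function $\Theta:\R^{2n+1}\to[0,\infty)$ that vanishes precisely where $g=0$. The pair $(F,\Theta)$ is \emph{exact} on a class of costs if, for each $f$ in the class and each $x_0\in\R^n$, every maximal solution of \eqref{eq:flow} with $x(0)=x_0$ is defined on $[0,\infty)$ and satisfies
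\begin{equation}
x(t)=x^\star\iff t\geq\Theta(jf(x_0)).
\label{eq:exact}
\end{equation}
\end{definition}

Applying \eqref{eq:exact} to the tails of a solution shows that $\mathcal E(t)\triangleq\Theta(jf(x(t)))$ satisfies
\begin{equation}
\mathcal E(t)=\max\{\mathcal E(0)-t,\,0\}.
\label{eq:lyap}
\end{equation}
Thus $\Theta\circ jf$ is a Lyapunov function with a known decay law. Multiplying $F$ by the constant $\Theta(jf(x_0))/T$ makes the settling time from $x_0\neq x^\star$ equal to any prescribed $T>0$. This is the same tuning that is used for $c$ in \eqref{eq:RB}.

\begin{probstat}
Determine the triples $(n,\mu,L)$ for which an exact pair on $\mathcal F_{\mu,L}$ exists, construct one when it does, and determine how regular it can be.
\end{probstat}

\section{A Family of First-Order Optimization Flows with Exact Settling Times}
We first describe the flows. Let $S:\R\to\R$ be the Cantor function, extended by $S(y+1)=S(y)+1$. It is continuous and nondecreasing, and $|S(y)-y|\leq1$. A \emph{gap} is one of the open intervals removed in the construction of the middle-thirds Cantor set, or an integer translate of one. The function $S$ is constant on each gap. Let $\mathcal R$ be the union of the open right halves of all gaps.

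We start from a smooth target $\Theta_0$, such as \eqref{eq:Theta0}, and cut $\Omega$ into small open cells whose walls are crossed instantaneously. Each cell carries a unit vector $w$ close to $g/\|g\|$, a unit vector $b\perp w$, two speeds $\lambda^-<\lambda^+$, a small $\delta>0$, and a small smooth function $\beta$ that is positive in the cell and zero on its boundary. In the cell, let $Y=Y(z)$ be the unique root of
\begin{equation}
(1-\beta(z))\,S(Y)+\beta(z)\,Y=\Theta_0(z)+b^\top x/\delta.
\label{eq:Ymain}
\end{equation}
The rule and the timer are
\begin{equation}
F(z)=\begin{cases}\delta b-\lambda^+w,& Y(z)\in\mathcal R,\\ \delta b-\lambda^-w,&\text{otherwise,}\end{cases}
\qquad\qquad
\Theta(z)=S(Y(z))-b^\top x/\delta.
\label{eq:Fmain}
\end{equation}

This is a two-speed gradient descent with a slight sideways drift. The drift makes $b^\top x/\delta$ grow at unit rate at either speed, and also during sliding. The choice of speed pushes $Y$ towards the middle of every gap, whatever the Hessian is. Hence $Y$ cannot cross a gap. Since the gaps are dense, $S(Y)$ is conserved, and so $\dot\Theta=-1$. On the walls we have $\beta=0$ and $\Theta=\Theta_0$, which lets the next cell continue the count with a different drift direction.

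For the local part of our main result we use the following assumption. It holds for every cost that is $C^2$ and strongly convex near a stationary point, which is the setting of \citet{RB2019}.

\begin{assumption}
\label{ass:local}
$f$ is differentiable near $x^\star$, $\nabla f(x^\star)=0$, and \eqref{eq:class} holds on some closed ball centered at $x^\star$, with unknown constants $0<\mu\leq L<\infty$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $0\leq\mu<L\leq\infty$. An exact pair on $\mathcal F_{\mu,L}$ exists if and only if $n\geq2$ and $L<\infty$. More precisely, let $n\geq2$, $\varepsilon\in(0,1)$, $c>0$ and $p\in[1,2)$, and let $\Theta_0$ be given by \eqref{eq:Theta0}.
\begin{enumerate}
\item[(a)] If $0<\mu<L<\infty$, there is an exact pair on $\mathcal F_{\mu,L}$ that depends only on $(x,g)$ and satisfies
\[
|\Theta-\Theta_0|\leq\varepsilon\Theta_0,\qquad \|F(x,g)\|\leq 3c\|g\|^{p-1}/\mu .
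\]
\item[(b)] If $L<\infty$, there is an exact pair on $\mathcal F_{0,L}$ with $\Theta\leq1$.
\item[(c)] If $p>1$, there is a single pair, depending only on $(x,g)$, with the following properties. We have $|\Theta-\Theta_0|\leq\varepsilon\Theta_0$ and $\|F\|\leq3c\max\{\|g\|^{p-1},\|g\|^{(p-1)/2}\}$. For every $f$ satisfying Assumption~\ref{ass:local} and every $x_0$ sufficiently close to $x^\star$, each maximal solution is defined on $[0,\infty)$ and satisfies \eqref{eq:exact}.
\end{enumerate}
In all three cases, $\Theta$ is locally Lipschitz on $\Omega$, $F$ takes finitely many values on each compact subset of $\Omega$, and the angle between $F(z)$ and $-g$ is less than $\varepsilon$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} gives the constructions, and Appendix~\ref{app:rigid} proves necessity.
\end{proof}

Part (c) is a first-order counterpart of the local theorem for \eqref{eq:RB}. Globally, an upper bound on the curvature can replace the Hessian, and this bound cannot be dropped. Part (b) covers costs with singular Hessians, for which \eqref{eq:RB} need not be defined. In that part $F$ cannot be bounded on $\{\|g\|\leq1\}$, because a point with unit gradient can be arbitrarily far from the minimizer.

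The construction also tolerates an unknown drift, and it does not require $g$ to be a gradient. Consider maps $\Phi:[0,\infty)\times\R^n\to\R^n$ such that
\begin{equation}
\begin{aligned}
(\Phi(t,x)-\Phi(t,y))^\top(x-y)&\geq\mu\|x-y\|^2,\\
\|\Phi(t,x)-\Phi(s,y)\|&\leq L\|x-y\|+D|t-s|.
\end{aligned}
\label{eq:tvclass}
\end{equation}
For $\mu>0$, the map $\Phi(t,\cdot)$ has a unique zero $x^\star(t)$, which is Lipschitz in $t$. Solutions are defined as before, with $\Phi(t,x)$ in place of $\nabla f(x)$.

\begin{theorem}
\label{thm:tv}
Let $n\geq2$, $0<\mu\leq L<\infty$, $D\geq0$, $c>(1+L/\mu)D$ and $\varepsilon\in(0,1)$. There are a rule $F(x,g)$ with $\|F\|\leq3c/\mu$ and a timer $\Theta(x,g)$ with $|c\,\Theta-\|g\||\leq\varepsilon\|g\|$ such that the following holds. For every $\Phi$ satisfying \eqref{eq:tvclass}, each maximal solution of $\dot x=F(x,\Phi(t,x))$, $x(0)=x_0$, is defined on $[0,\infty)$, and
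\[
x(t)=x^\star(t)\iff t\geq\Theta(x_0,\Phi(0,x_0)).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

With $\Phi=\nabla_xf(t,x)$, the flow captures a moving minimizer at a time known in advance, without using $\nabla_x^2f$ or $\partial_t\nabla_xf$. To minimize $f\in\mathcal F_{\mu,L}$ over a closed convex set with projection $\Pi$, take $\Phi(x)=x-\Pi(x-\mu L^{-2}\nabla f(x))$. The second term is a contraction with constant $k=(1-\mu^2/L^2)^{1/2}$, so \eqref{eq:tvclass} holds with the constants $1-k$, $1+k$ and $0$.

The timing is also recovered, uniformly in the cost, from sampled and noisy measurements.

\begin{corollary}
\label{cor:euler}
Take the pair of Theorem~\ref{thm:main}(a) with $p=1$, and set $F(x,0)=0$. For all $\eta,R>0$ there is $h_0>0$ with the following property. If $f\in\mathcal F_{\mu,L}$, $\|x_0\|\leq R$, $\|\nabla f(x_0)\|\leq R$, $0<h\leq h_0$ and $\|e_k\|\leq h_0$, then the iterates $x_{k+1}=x_k+hF(x_k,\nabla f(x_k)+e_k)$ satisfy
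\[
\bigl|\Theta(x_k,\nabla f(x_k))-\max\{\Theta(x_0,\nabla f(x_0))-kh,0\}\bigr|\leq\eta\qquad\text{whenever }kh\leq R.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Finally, the irregularity of \eqref{eq:Fmain} is unavoidable. Recall that a locally Lipschitz function is \emph{regular} at a point if its one-sided directional derivatives there exist and agree with Clarke's generalized ones.

\begin{theorem}
\label{thm:rigid}
Let $0\leq\mu<L\leq\infty$, and let $(F,\Theta)$ be exact on the quadratic members of $\mathcal F_{\mu,L}$. Then $n\geq2$, $L<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $F$ is continuous outside a relatively closed set $Z\subset\Omega$, then $Z$ does not have $\sigma$-finite $2n$-dimensional Hausdorff measure. In particular, $Z$ cannot be covered by countably many $C^1$ hypersurfaces.
\item[(b)] If $\Theta$ is locally Lipschitz on $\Omega$, there is a set of positive Lebesgue measure at each point of which $F$ is discontinuous and $\Theta$ is not regular.
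\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

The trade-off described by \citet{RB2019} is therefore real for piecewise smooth rules and for regular timers, although it fails for general differential inclusions.

\section{Worked Example: A Flow in Closed Form}
The mechanism is easiest to see when one coordinate does not enter the cost, so that the drift direction never has to change. Let $\phi\in C^2(\R)$ with $0<\mu\leq\phi''\leq L$. Put $s=|\phi'(x_1)|$ and $\beta(s)=s/(2+2s)$. For $s>0$, define $Y$ by $(1-\beta)S(Y)+\beta Y=s+x_2$, and let
\[
\dot x_1=-\lambda\sign\phi'(x_1),\qquad \dot x_2=1,\qquad
\lambda=\begin{cases}3/\mu,&Y\in\mathcal R,\\ 1/(2L),&\text{otherwise.}\end{cases}
\]
For fixed $y$, the quantity $\psi_y=s+x_2-(1-\beta)S(y)-\beta y$ has the sign of $Y-y$, and
\[
\dot\psi_y=1-\lambda\,\phi''(x_1)\,\bigl[1+\beta'(s)(S(y)-y)\bigr].
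\]
The bracket lies in $[\frac12,\frac32]$. Hence $\dot\psi_y\leq-\frac12$ at the high speed and $\dot\psi_y\geq\frac14$ at the low speed. It follows that $Y$ cannot cross the right half of a gap upwards, nor the left half downwards. So $S(Y)$ is constant, and $\Theta=S(Y)-x_2$ decreases at unit rate. Since $|\Theta-s|\leq\beta\leq s/2$, the initial value of $\Theta$ is the time at which $\phi$ is minimized.

Suppose that $s=1$ initially. If $x_2(0)=0$, then $Y=1$ and the settling time is $1$. If $x_2(0)=0.48$, then $Y=1.42$ lies in the gap $(\frac43,\frac53)$, where $S=\frac32$, and the settling time is $1.02$. These values are the same for every admissible $\phi$, although the distance to be covered ranges from $1/L$ to $1/\mu$.

In Theorem~\ref{thm:main} there is no spare coordinate, and the cells supply the clock. For instance, the Rosenbrock function $(a-x_1)^2+b(x_2-x_1^2)^2$ with $b>0$ has a positive definite Hessian at its minimizer. The single flow of Theorem~\ref{thm:main}(c) is therefore locally exact for all such $a$ and $b$.

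\section{Conclusions and Future Work}
An exactly prescribed settling time requires neither the Hessian, nor the optimal value, nor access to the time. Two dimensions and an upper bound on the curvature are sufficient, and both are necessary for global exactness. What must be given up is piecewise smoothness of the flow and regularity of the Lyapunov function.

These results concern the information that a flow needs. They do not give faster iterative methods, and Corollary~\ref{cor:euler} gives no rate. It would be useful to know the best timing error attainable with a given number of switching surfaces. Our necessity results also refer to Definition~\ref{def:exact}, and so to continuous timers and the regularization \eqref{eq:K}. We have not determined whether $L<\infty$ remains necessary if only Filippov solutions are required to be on time.

\newpage
\appendix
\section*{Supplementary Material}

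\section{Discontinuous Rules and Differential Inclusions}
\label{app:incl}
Let $F$ be a locally bounded map on an open subset $\Omega$ of a Euclidean space. The map $K_F$ in \eqref{eq:K} is upper semicontinuous and has nonempty, compact, convex values. It contains $F(z)$, and it equals $\{F(z)\}$ wherever $F$ is continuous.

Since $jf$ is continuous, the Filippov set of $x\mapsto F(jf(x))$ is contained in $K_F(jf(x))$ whenever $\nabla f(x)\neq0$. Filippov solutions are therefore solutions in the sense of Section~\ref{sec:problem}. In Theorem~\ref{thm:main}(a), (c) and in Theorem~\ref{thm:tv}, the right-hand side is Borel and is also bounded near the minimizer, so Filippov solutions exist and continue past the settling time.

We use the following standard facts \citep[\S7]{Filippov1988}.

\begin{lemma}
\label{lem:exist}
Let $K$ be upper semicontinuous near $x_0\in\R^n$, with nonempty, compact, convex values. Then $\dot x\in K(x)$ has a Lipschitz solution with $x(0)=x_0$ on an open interval containing $0$. Every cluster point of $(x(t)-x_0)/t$ as $t\to0$ belongs to $K(x_0)$.
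\end{lemma}

Next we describe how the gradient can change along a curve. For $0\leq m\leq\ell<\infty$, define the compact set of (not necessarily symmetric) matrices
\[
\mathcal H(m,\ell)\triangleq\{H\in\R^{n\times n}:\ \|H\|\leq\ell,\ \ \xi^\top H\xi\geq m\|\xi\|^2\ \text{for all }\xi\}.
\]

\begin{lemma}
\label{lem:chain}
Let $\Phi$ satisfy \eqref{eq:tvclass} with $0\leq\mu\leq L<\infty$, for all $x,y$ in a set that contains the absolutely continuous curve $x(\cdot)$. Then $g(t)=\Phi(t,x(t))$ is absolutely continuous, and for a.e.\ $t$ there are $H\in\mathcal H(\mu,L)$ and $d\in\R^n$ with $\|d\|\leq D$ such that $\dot g(t)=H\dot x(t)+d$.
\end{lemma}

\begin{proof}
Suppose that $w^\top v\geq\mu\|v\|^2$ and $\|w\|\leq L\|v\|$. We claim that $w=Hv$ for some $H\in\mathcal H(\mu,L)$. This is clear if $v=0$. Otherwise, write $w=\alpha v+w_\perp$ with $w_\perp\perp v$, and take $H=\alpha I+(w_\perp v^\top-vw_\perp^\top)/\|v\|^2$. Its symmetric part is $\alpha I$ with $\alpha\geq\mu$, and its norm is $\|w\|/\|v\|$.

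The curve $g$ is absolutely continuous because $\Phi$ is Lipschitz. Let $x$ and $g$ be differentiable at $t$. Adding and subtracting $\Phi(t+h,x(t))$ and using the claim gives
\[
g(t+h)-g(t)=H_h\,(x(t+h)-x(t))+h\,d_h,\qquad H_h\in\mathcal H(\mu,L),\quad\|d_h\|\leq D.
\]
Divide by $h$, and let $h\to0$ along a sequence for which $(H_h,d_h)$ converges.
\end{proof}

\section{Exact Lyapunov Functions for Uncertain Systems}
\label{app:tool}
In this appendix, $\Omega$ is any open subset of $\R^N$. Let $\mathcal U:\Omega\rightrightarrows\R^N\times\R^{N\times n}$ be upper semicontinuous with nonempty compact values. We consider the uncertain system
\begin{equation}
\dot z\in G(z,v)\triangleq\{a+Bv:(a,B)\in\mathcal U(z)\}
\label{eq:uncertain}
\end{equation}
with input $v\in\R^n$. A \emph{trajectory} of a feedback $F:\Omega\to\R^n$ is a locally absolutely continuous curve in $\Omega$ such that, for a.e.\ $t$, \eqref{eq:uncertain} holds with some $v\in K_F(z(t))$. We fix $\Theta_0\in C^1(\Omega)$ and an open set $\mathcal A\subset\Omega\times\R^n$ of allowed state-input pairs.

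\begin{assumption}
\label{ass:tool}
For each $z_0\in\Omega$ there are inputs $v^+,v^-$ with $(z_0,v^\pm)\in\mathcal A$, and a $C^1$ function $\tau$ defined near $z_0$, such that
\begin{gather}
\nabla\Theta_0(z_0)^\top\zeta^+<-1<\nabla\Theta_0(z_0)^\top\zeta^-<0\qquad\text{for all }\zeta^\pm\in G(z_0,v^\pm),\label{eq:fastslow}\\
\nabla\tau(z)^\top\zeta=1\qquad\text{for all $z$ near $z_0$ and all }\zeta\in G(z,v^+)\cup G(z,v^-).\label{eq:clock}
\end{gather}
\end{assumption}

In words, one input decreases $\Theta_0$ too quickly, the other decreases it too slowly, and some local function of the state grows at unit rate under both. No compatibility is required between the choices made at different points.

\begin{theorem}
\label{thm:tool}
Under Assumption~\ref{ass:tool}, let $e:\Omega\to(0,\infty)$ be continuous. Then there are a Borel feedback $F$ and a locally Lipschitz function $\Theta$ with $|\Theta-\Theta_0|\leq e$, such that $\Theta(z(t))+t$ is constant along every trajectory of $F$. The graph of $F$ lies in $\mathcal A$, and $F$ takes finitely many values on each compact set.
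\end{theorem}

\begin{proof}
\emph{Step 1: charts.} By compactness and upper semicontinuity of $\mathcal U$, the strict inequalities \eqref{eq:fastslow} hold near $z_0$ with a uniform margin. We can thus choose a locally finite open cover $\{O_\alpha\}$ of $\Omega$, with compact closures in $\Omega$, and data $(v^\pm_\alpha,\tau_\alpha,\gamma_\alpha,M_\alpha)$ with $\gamma_\alpha,M_\alpha>0$, as follows. For $z\in\overline{O_\alpha}$, we have $(z,v_\alpha^\pm)\in\mathcal A$, the identity \eqref{eq:clock} holds, and all $\zeta^\pm\in G(z,v_\alpha^\pm)$ satisfy
\begin{equation}
\nabla\Theta_0(z)^\top\zeta^+\leq-1-\gamma_\alpha,\qquad
-1+\gamma_\alpha\leq\nabla\Theta_0(z)^\top\zeta^-\leq-\gamma_\alpha,\qquad
\|\zeta^\pm\|\leq M_\alpha.
\label{eq:margin}
\end{equation}
Let $W(z)\triangleq\co\{v_\alpha^\pm:z\in\overline{O_\alpha}\}$. Call a locally absolutely continuous curve in $\Omega$ \emph{admissible} if, for a.e.\ $t$, it satisfies \eqref{eq:uncertain} with some $v\in W(z(t))$. A compact set $E\subset\Omega$ meets only finitely many $\overline{O_\alpha}$, and $a+Bv$ is affine in $v$. Hence there are $\gamma_E,M_E>0$ such that every admissible curve satisfies
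\begin{equation}
\tfrac{d}{dt}\Theta_0(z(t))\leq-\gamma_E,\qquad\|\dot z(t)\|\leq M_E\qquad\text{for a.e.\ $t$ with }z(t)\in E.
\label{eq:adm}
\end{equation}

\emph{Step 2: cells.} Given $z_0\in\Omega$, choose a closed ball $E$ of radius $R$ around $z_0$ that lies in some $O_\alpha$. For $0<2r<\min\{R,\gamma_E/(2M_E)\}$, define
\[
h_\pm(z)\triangleq\|z-z_0\|^2\pm(\Theta_0(z)-\Theta_0(z_0)),\qquad
P\triangleq\{z\in\Omega:h_+(z)<r^2,\ h_-(z)<r^2\}.
\]
We call $P$ a \emph{lens}, and attach to it the data of $O_\alpha$. It is an open neighborhood of $z_0$ contained in $B_r(z_0)$. While an admissible curve is in $B_{2r}(z_0)$, \eqref{eq:adm} gives
\[
\dot h_+\leq4rM_E-\gamma_E<0,\qquad \dot h_-\geq\gamma_E-4rM_E>0.
\]
On $\partial P$, at least one of $h_\pm$ equals $r^2$. The set of times at which an admissible curve lies on $\partial P$ is therefore closed and discrete.

Every point has arbitrarily small lenses around it. Covering the successive shells of a compact exhaustion of $\Omega$ by finitely many small lenses each, we get a locally finite cover $P_1,P_2,\dots$ of $\Omega$. Define the cells and the wall set by
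\[
C_i\triangleq P_i\setminus\bigcup_{j<i}\overline{P_j},\qquad \mathcal N\triangleq\Omega\setminus\bigcup_iC_i.
\]
The cells are open and pairwise disjoint. If $z\in\mathcal N$ and $i$ is the least index with $z\in\overline{P_i}$, then $z\in\partial P_i$. Consequently, \emph{an admissible curve meets $\mathcal N$ at only finitely many times in any compact time interval.}

\emph{Step 3: the function $\Theta$.} Fix a nonempty cell $C$, and let $(v^\pm,\tau,\gamma,M)$ be the data of its lens. Take a smooth function $\beta\geq0$ on $\R^N$ that is positive precisely on $C$. Since $\overline C$ is compact, we may scale $\beta$ so that
\begin{equation}
\beta\leq\min\{\tfrac12,e\}\quad\text{and}\quad M\|\nabla\beta\|\leq\gamma/2\qquad\text{on }C.
\label{eq:beta}
\end{equation}
Let $q\triangleq\Theta_0+\tau$. For $z\in C$, the map $y\mapsto(1-\beta(z))S(y)+\beta(z)y$ is an increasing homeomorphism of $\R$. Let $Y(z)$ be the point at which it takes the value $q(z)$, and set
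\[
\Theta\triangleq S(Y)-\tau\ \text{ on }C,\qquad\qquad\Theta\triangleq\Theta_0\ \text{ on }\mathcal N.
\]
On $C$ we have $\Theta-\Theta_0=\beta\,(S(Y)-Y)$, so that $|\Theta-\Theta_0|\leq\beta\leq e$.

Take $z,z'\in C$, and mark values at $z'$ with a prime. The two defining equations give
\[
(1-\beta)\bigl(S(Y)-S(Y')\bigr)+\beta\,(Y-Y')=q-q'-(\beta-\beta')\bigl(Y'-S(Y')\bigr).
\]
The two terms on the left cannot have opposite signs. Therefore
\[
\tfrac12|S(Y)-S(Y')|+\beta\,|Y-Y'|\leq|q-q'|+|\beta-\beta'|.
\]
It follows that $Y$ is continuous on $C$ and that $\Theta-\Theta_0=S(Y)-q$ is Lipschitz on $C$. If $z\in C$ and $z'\notin C$, then $|\Theta(z)-\Theta_0(z)|\leq\beta(z)=|\beta(z)-\beta(z')|$. So $\Theta-\Theta_0$, restricted to $C$ and extended by zero, is Lipschitz on $\R^N$. Summing over the locally finite family of cells shows that $\Theta$ is locally Lipschitz on $\Omega$.

\emph{Step 4: the feedback.} On the cell $C$, let $F(z)=v^+$ if $Y(z)\in\mathcal R$, and $F(z)=v^-$ otherwise. For $z\in\mathcal N$, let $F(z)$ be the input $v^-$ of the first lens that contains $z$. Then $F$ is Borel, and each value $F(z)$ is one of the inputs $v_\alpha^\pm$ with $z\in O_\alpha$. This gives the last sentence of the theorem. By local finiteness it also gives $K_F(z)\subset W(z)$, so every trajectory of $F$ is admissible.

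\emph{Step 5: exactness.} By Step 2 and the continuity of $\Theta$, it suffices to consider a trajectory on an open time interval during which it avoids $\mathcal N$. It then stays in a single cell $C$. There $K_F$ is contained in the segment $[v^-,v^+]$, so \eqref{eq:clock} gives $\frac{d}{dt}\tau(z(t))=1$. It remains to prove that $S(Y(z(t)))$ is constant.

For fixed $y\in\R$, consider the $C^1$ function
\[
\psi_y(z)\triangleq q(z)-(1-\beta(z))S(y)-\beta(z)y,\qquad z\in C.
\]
It has the sign of $Y(z)-y$, and $\nabla\psi_y=\nabla\Theta_0+\nabla\tau+(S(y)-y)\nabla\beta$. By \eqref{eq:clock}, \eqref{eq:margin} and \eqref{eq:beta},
\begin{equation}
\nabla\psi_y(z)^\top\zeta^+\leq-\gamma/2,\qquad\nabla\psi_y(z)^\top\zeta^-\geq\gamma/2\qquad\text{for }\zeta^\pm\in G(z,v^\pm).
\label{eq:psi}
\end{equation}
Let $y$ lie in the open right half of a gap, and suppose that $Y(z(t_1))<y<Y(z(t_2))$ with $t_1<t_2$. Let $t_0$ be the last time in $[t_1,t_2]$ at which $Y(z(t_0))=y$. Since $Y$ is continuous, $F=v^+$ on a neighborhood of $z(t_0)$, and so $K_F=\{v^+\}$ there. By \eqref{eq:psi}, $\psi_y(z(t))<0$ for $t$ slightly larger than $t_0$. This contradicts $Y(z(t))>y$ on $(t_0,t_2]$. Hence $Y$ cannot pass such a level $y$ upwards. In the same way, it cannot pass downwards through any level in the open left half of a gap.

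Thus $Y(z(t))$ never traverses a whole gap. On the other hand, if $S(y_1)<S(y_2)$, then some non-integer dyadic rational lies strictly between these values. It is the value of $S$ on a gap, and this gap is contained in $(y_1,y_2)$. Therefore $S(Y(z(t)))$ is constant.
\end{proof}

\section{Proof of the Existence Results: Theorems \ref{thm:main} and \ref{thm:tv}}
\label{app:main}
We first show that, in optimization, the function $\tau$ of Assumption~\ref{ass:tool} is always available. This is the only place where the constructions use $n\geq2$.

\begin{lemma}
\label{lem:clock}
Suppose that $n\geq2$ and that the state of \eqref{eq:uncertain} has a component $x\in\R^n$ with $\dot x=v$. Suppose also that for each $z_0$ there are a unit vector $w$ and numbers $\lambda^\pm$ such that the inputs $-\lambda^\pm w$ satisfy \eqref{eq:fastslow} and $(z_0,-\lambda^\pm w)\in\mathcal A$. Then Assumption~\ref{ass:tool} holds.
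\end{lemma}

\begin{proof}
Choose a unit vector $b\perp w$. Put $v^\pm=\delta b-\lambda^\pm w$ and $\tau(z)=b^\top x/\delta$. Then \eqref{eq:clock} holds for every $\delta>0$. The other conditions persist for small $\delta$, because $\mathcal U(z_0)$ is compact and $\mathcal A$ is open.
\end{proof}

In each application below, $w=g/\|g\|$ is evaluated at $z_0$, and $e=\varepsilon\Theta_0$. The set $\mathcal A$ requires that $v\neq0$ make an angle less than $\varepsilon$ with $-g$, and it may include a strict speed bound. We extend the function $\Theta$ given by Theorem~\ref{thm:tool} by zero to $\{g=0\}$. It is then a timer, because $(1-\varepsilon)\Theta_0\leq\Theta\leq(1+\varepsilon)\Theta_0$.

\paragraph{The pair in Theorem~\ref{thm:main}(a).}
Use the state $z=(x,g)$ with $g\neq0$, and the system
\begin{equation}
\dot x=v,\qquad\dot g=Hv,\qquad H\in\mathcal H(\mu,L).
\label{eq:sysa}
\end{equation}
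Let $\rho=c\|g\|^{p-1}$, so that $\nabla_g\Theta_0=w/\rho$ at $z_0$. Under the input $-\lambda w$, the derivative of $\Theta_0$ at $z_0$ lies in $[-\lambda L/\rho,-\lambda\mu/\rho]$. Hence $\lambda^+=2\rho/\mu$ and $\lambda^-=\rho/(2L)$ satisfy \eqref{eq:fastslow} and the speed bound $\|v\|<3\rho/\mu$. Lemma~\ref{lem:clock} and Theorem~\ref{thm:tool} give $(F,\Theta)$.

\paragraph{The pair in Theorem~\ref{thm:main}(b).}
Use the state $z=(x,u,g)$ and the system $\dot x=v$, $\dot u=g^\top v$, $\dot g=Hv$, with $H\in\mathcal H(0,L)$. In place of \eqref{eq:Theta0}, take
\[
\Theta_0=\frac12\cdot\frac1{1+e^{-u}}\cdot\frac{s}{1+s},\qquad s=\|g\|.
\]
Put $A_1=s\,\partial_u\Theta_0>0$ and $A_2=A_1+L\,\partial_s\Theta_0$. Under the input $-\lambda w$, the derivative of $\Theta_0$ at $z_0$ lies in $[-\lambda A_2,-\lambda A_1]$. We apply Lemma~\ref{lem:clock} and Theorem~\ref{thm:tool} with $\lambda^+=2/A_1$ and $\lambda^-=1/(2A_2)$. The resulting timer satisfies $\Theta\leq2\Theta_0\leq1$.

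\paragraph{Exactness in (a) and (b).}
Let $x:[0,\omega)\to\R^n$ be a maximal solution, and put $\mathcal E(t)=\Theta(jf(x(t)))$. On any interval where $\mathcal E>0$, Lemma~\ref{lem:chain} shows that the first-order data form a trajectory of $F$ for the relevant uncertain system. By Theorem~\ref{thm:tool}, $\mathcal E$ has slope $-1$ there. Since $\mathcal E$ is continuous and nonnegative, \eqref{eq:lyap} holds on $[0,\omega)$. It remains to show that $\omega=\infty$.

The angle condition gives $g^\top v\leq0$ for $v\in K_F(z)$, so $f(x(t))\leq f(x_0)$. A convex function with a unique minimizer has compact sublevel sets, so $x(\cdot)$ is bounded. If $\omega<\mathcal E(0)$, then $jf(x(t))$ stays in a compact subset of $\Omega$. The speed is then bounded, $x(t)$ has a limit as $t\to\omega$, and Lemma~\ref{lem:exist} extends the solution. If $\mathcal E(0)\leq\omega<\infty$, then $\Theta\circ jf$ vanishes at every cluster point of $x(t)$ as $t\to\omega$. So $x(t)\to x^\star$, and the constant $x^\star$ extends the solution. Both cases contradict maximality.

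\paragraph{Theorem~\ref{thm:main}(c).}
Let $m(s)=\min\{1,s^{(p-1)/2}\}$. Repeat the construction for (a), with $\mu$ and $L$ replaced by $m(\|g\|)$ and $1/m(\|g\|)$. The resulting map $\mathcal U$ is locally bounded and has a closed graph, so it is upper semicontinuous. The speed bound $3\rho/m(\|g\|)$ is the one stated in (c).

Let $f$ satisfy Assumption~\ref{ass:local} on the closed ball of radius $R$ around $x^\star$. Choose $s_0\in(0,\mu R)$ with $m(s_0)\leq\min\{\mu,1/L\}$, and let
\[
X=\{x:\ \|x-x^\star\|\leq R,\ \|\nabla f(x)\|\leq s_0\}.
\]
On $X$ we have $\|x-x^\star\|\leq s_0/\mu<R$. Thus $X$ is a compact neighborhood of $x^\star$, and $\|\nabla f\|=s_0$ on $\partial X$. For $0<s\leq s_0$ we have $\mathcal H(\mu,L)\subset\mathcal H(m(s),1/m(s))$, so \eqref{eq:lyap} holds for as long as the solution stays in $X$. If $x_0$ is close enough to $x^\star$, then $x_0\in X$ and
\[
\mathcal E(0)<(1-\varepsilon)\frac{s_0^{2-p}}{c(2-p)}\leq\min_{\partial X}\Theta\circ jf.
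\]
The solution then never reaches $\partial X$, and the argument above shows that $\omega=\infty$. This completes the existence part of Theorem~\ref{thm:main}.

\paragraph{Theorem~\ref{thm:tv}.}
In \eqref{eq:sysa}, replace the second equation by $\dot g=Hv+d$ with $\|d\|\leq D$, and take $\Theta_0=\|g\|/c$. Under the input $-\lambda w$, the derivative of $\Theta_0$ at $z_0$ lies in $[-(\lambda L+D)/c,\,-(\lambda\mu-D)/c]$. Since $c>(1+L/\mu)D$, we can choose
\[
\frac D\mu<\lambda^-<\frac{c-D}{L},\qquad\lambda^+=\frac{2c}\mu.
\]
These values satisfy \eqref{eq:fastslow} and the speed bound $\|v\|<3c/\mu$. Lemma~\ref{lem:clock} and Theorem~\ref{thm:tool} give $(F,\Theta)$. By Lemma~\ref{lem:chain}, $\mathcal E(t)=\Theta(x(t),\Phi(t,x(t)))$ satisfies \eqref{eq:lyap}. The speed is bounded before the settling time, and afterwards the solution coincides with the Lipschitz curve $x^\star(\cdot)$. A solution on a bounded interval $[0,\omega)$ therefore has a limit at $\omega$. It can be extended by $x^\star(\cdot)$ if this limit is $x^\star(\omega)$, and otherwise by Lemma~\ref{lem:exist}, with $t$ adjoined as a state. \qed

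\paragraph{Corollary~\ref{cor:euler}.}
Suppose that the estimate fails for a sequence of costs $f_j$ and iterations whose steps and errors tend to zero. The piecewise linear interpolants of the iterates are $3c/\mu$-Lipschitz. The maps $\nabla f_j$ are $L$-Lipschitz and locally uniformly bounded. Along a subsequence, these converge locally uniformly to a curve $x(\cdot)$ and to the gradient of some $f\in\mathcal F_{\mu,L}$.

Let $t$ be a point of differentiability of $x$ with $\nabla f(x(t))\neq0$, put $z=(x(t),\nabla f(x(t)))$, and fix a small $\delta>0$. On a short interval around $t$, the velocities of the interpolants lie in $F(B_\delta(z))$ for all large $j$. Hence the difference quotients of $x$ on that interval lie in $\cobar F(B_\delta(z))$. Since $\delta$ is arbitrary, $\dot x(t)\in K_F(z)$. So $x(\cdot)$ is a solution, and it satisfies \eqref{eq:lyap}. As $\Theta$ is uniformly continuous on compact sets, the estimate holds for large $j$, which is a contradiction. \qed

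\section{Proof of the Necessity Results: Theorem \ref{thm:rigid}}
\label{app:rigid}
Let $\mathcal Q$ be the set of symmetric matrices with all eigenvalues in $(\mu,L)$. It is nonempty and open among the symmetric matrices. For $z=(x,u,g)\in\Omega$ and $H\in\mathcal Q$, let $f_{z,H}\in\mathcal F_{\mu,L}$ be the quadratic with Hessian $H$ and $jf_{z,H}(x)=z$. For $\xi=(\xi_x,\xi_u,\xi_g)\in\R^{2n+1}$, put
\[
\Lambda_H(v)\triangleq\xi^\top(v,\,g^\top v,\,Hv)=(\xi_x+\xi_ug+H\xi_g)^\top v.
\]
We begin with three observations.
\begin{enumerate}
\item[(O1)] \emph{$0\notin K_F(z)$ for $z\in\Omega$.} Otherwise a constant curve would be a solution for $f_{z,H}$ that never settles.
\item[(O2)] \emph{The distributional gradient $\nabla_g\Theta$ does not vanish identically on $\Omega$.} Otherwise the continuous function $s\mapsto\Theta(x,u,sg)$ would be constant on $(0,1]$. But it is positive, and it tends to $0$ as $s\to0$.
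\item[(O3)] \emph{If a single vector $v$ satisfies $\Lambda_H(v)=-1$ for all $H\in\mathcal Q$, then $\xi_g=0$.} Indeed $v\neq0$, and varying $H$ in the direction $\xi_gv^\top+v\xi_g^\top$ gives $\|\xi_g\|^2\|v\|^2+(\xi_g^\top v)^2=0$.
\end{enumerate}
We call $\xi$ a \emph{subgradient} of $\Theta$ at $z$ if $\Theta(z')\geq\Theta(z)+\xi^\top(z'-z)-o(\|z'-z\|)$ as $z'\to z$.

\begin{lemma}
\label{lem:sub}
Let $\xi$ be a subgradient of $\Theta$ at $z\in\Omega$. If $F$ is continuous at $z$, or if $L=\infty$, then $\xi_g=0$.
\end{lemma}

\begin{proof}
Fix $H\in\mathcal Q$. By Lemma~\ref{lem:exist}, there is a solution for $f_{z,H}$ that passes through $x$ at $t=0$ and is defined for small $t$ of both signs. Let $v_\pm\in K_F(z)$ be cluster points of $(x(t)-x)/t$ as $t\to0^\pm$. Along this solution, $\Theta$ equals $\Theta(z)-t$. The subgradient inequality then gives $\Lambda_H(v_+)\leq-1\leq\Lambda_H(v_-)$. Since $K_F(z)$ is convex,
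\begin{equation}
\text{for each $H\in\mathcal Q$ there is $v\in K_F(z)$ with }\Lambda_H(v)=-1.
\label{eq:some}
\end{equation}
If $F$ is continuous at $z$, then $v=F(z)$ for every $H$, and (O3) applies.

Now let $L=\infty$, and suppose that $\xi_g\neq0$. By (O1) and separation, the vectors $a$ with $\min_{v\in K_F(z)}a^\top v>0$ form a nonempty open set. Choose one with $a^\top\xi_g\neq0$, and take $H=(\mu+1)I+s\,aa^\top$. As $s\to\infty$,
\[
\Lambda_H(v)=s\,(a^\top\xi_g)(a^\top v)+O(1)
\]
tends to infinity in absolute value, uniformly on $K_F(z)$. This contradicts \eqref{eq:some}.
\end{proof}

The next lemma is standard. We include its short proof.

\begin{lemma}
\label{lem:flat}
If $\xi_g=0$ for every subgradient of $\Theta$ at every point of an open set $U$, then $\Theta$ is locally independent of $g$ on $U$.
\end{lemma}

\begin{proof}
Take a closed ball $E\subset U$ and a smaller concentric open ball $E'$. The functions
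\[
\Theta^\eta(z)=\min_{z'\in E}\Bigl\{\Theta(z')+\frac{\|z-z'\|^2}{2\eta}\Bigr\}
\]
are Lipschitz on $E'$ and converge there to $\Theta$ as $\eta\to0$. For small $\eta$ and all $z\in E'$, each minimizer $z'$ is interior to $E$, so $(z-z')/\eta$ is a subgradient of $\Theta$ at $z'$. This vector equals $\nabla\Theta^\eta(z)$ whenever the latter exists. Hence $\nabla_g\Theta^\eta=0$ a.e.\ on $E'$. So $\Theta^\eta$ is independent of $g$ on $E'$, and the same is true of its limit.
\end{proof}

\paragraph{Proof that $L<\infty$.}
If $L=\infty$, Lemmas~\ref{lem:sub} and~\ref{lem:flat} with $U=\Omega$ contradict (O2).

\paragraph{Proof that $n\geq2$.}
Let $n=1$. By (O1), each point of $\Omega$ has a neighborhood $U$ on which $F$ has constant sign and $|F|$ lies between two positive constants. Fix $h\in\mathcal Q$, and let $f$ be a quadratic with $f''=h$. On an interval where $jf(x)\in U$, the function $t(x)=\int^x dy/F(jf(y))$ is bi-Lipschitz. Its inverse satisfies \eqref{eq:flow} a.e., so it is a solution. By \eqref{eq:lyap},
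\[
\Theta(jf(x'))-\Theta(jf(x))=-\int_x^{x'}\frac{dy}{F(jf(y))}.
\]
The curves $x\mapsto jf(x)$ are the integral curves of the vector field $X_h=\partial_x+g\,\partial_u+h\,\partial_g$, whose flow $\varphi_s$ preserves volume. For $z$ in a compact subset of $U$ and small $s$, we thus have
\[
\Theta(\varphi_s(z))-\Theta(z)=-\int_0^s\frac{d\sigma}{F(\varphi_\sigma(z))}.
\]
Integrate against a test function, transfer the flow to the test function by a change of variables, divide by $s$, and let $s\to0$. This gives $X_h\Theta=-1/F$ on $U$ in the sense of distributions. Subtracting the identities for two values of $h$ gives $\partial_g\Theta=0$ on $U$. Such sets $U$ cover $\Omega$, which contradicts (O2). This also completes the proof of Theorem~\ref{thm:main}.

\paragraph{Proof of (a).}
Suppose that $Z$ has $\sigma$-finite $2n$-dimensional Hausdorff measure. Then so does the closed set $Z'=Z\cup\{g=0\}$. By Lemmas~\ref{lem:sub} and~\ref{lem:flat}, $\Theta$ is locally independent of $g$ outside $Z'$.

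A subset of $\R^{2n+1}$ with finite $2n$-dimensional Hausdorff measure meets almost every line of a given direction in a finite set \citep[2.10.25]{Federer1969}. So almost every line parallel to the $g_i$-axis meets $Z'$ in a countable closed set. On such a line, $\Theta$ is constant on each complementary interval, and hence takes only countably many values. Being continuous, it is constant on the line. By continuity, it is constant on every line parallel to the $g_i$-axis. This holds for each $i$, which contradicts (O2).

\paragraph{Proof of (b).}
By Rademacher's theorem and (O2), there is a set of positive measure on which $\Theta$ is differentiable with $\nabla_g\Theta\neq0$. Let $z$ belong to this set, and put $\xi=\nabla\Theta(z)$. By Lemma~\ref{lem:sub}, $F$ is discontinuous at $z$.

Suppose that $\Theta$ is regular at $z$. Its Clarke gradient at $z$ is then the singleton $\{\xi\}$, so $\Theta$ is strictly differentiable at $z$ \citep[Proposition 2.2.4]{Clarke1983}. That is, for each small $\eta>0$ there is an open ball $U$ around $z$, of radius at most $\eta$, on which
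\begin{equation}
|\Theta(z_1)-\Theta(z_2)-\xi^\top(z_1-z_2)|\leq\eta\|z_1-z_2\|.
\label{eq:strict}
\end{equation}
Cover the bounded set $K_F(U)$ by finitely many closed balls $E_i$ of radius $\eta$. The sets $\{z'\in U:K_F(z')\cap E_i\neq\emptyset\}$ are closed in $U$ and cover $U$, so one of them has an interior point $z'$. Let $E_i$ be the corresponding ball, and let $v_\eta$ be its center. Near $z'$, the map $K_F\cap E_i$ is upper semicontinuous and has nonempty, compact, convex values.

For each $H\in\mathcal Q$, Lemma~\ref{lem:exist} now gives a solution for $f_{z',H}$ that starts from the data $z'$ and, for a short time, has its data in $U$ and its velocity in $E_i$. Applying \eqref{eq:lyap} and \eqref{eq:strict} to this solution yields
\[
|\Lambda_H(v_\eta)+1|\leq C_H\,\eta,
\]
where $C_H$ does not depend on $\eta$. The vectors $v_\eta$ are bounded and do not depend on $H$. Any cluster point $v$ as $\eta\to0$ therefore satisfies $\Lambda_H(v)=-1$ for all $H\in\mathcal Q$. By (O3), $\xi_g=0$, which contradicts the choice of $z$. \qed

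\end{document}
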